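\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sol}{\mathcal{S}}

\title{Unconditionally stable corrections for perturbed B-stable DIRK methods
and a square root barrier for contractive problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed accuracy diagonally implicit Runge--Kutta (DIRK) methods solve their
implicit stages with a perturbation of size $\eps$ and evaluate the vector
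field $f$ accurately elsewhere. Existing corrections for this perturbation
rely on a small time-step or on an approximate Jacobian. We construct
corrections that need neither. Each one calls the low accuracy solver again,
with an amplified residual, and averages in the result with a small weight.
For every algebraically stable DIRK method with positive weights and diagonal,
and every contractive problem, $k$ corrections per stage keep the perturbation
error after $N$ steps below $C\eps\dt\,N^{1/(2-2^{-k})}$, where $C$ depends
only on the tableau. Thus about $\log_2\log_2N$ corrections reduce the worst
case growth to $\sqrt N$. If $f'$ has Lipschitz constant $K$ and $K\eps$ is
below a constant, $p$ corrections give a perturbation error $O(\eps\dt^p)$,
uniformly in the stiffness.

We also prove lower bounds on the class of contractive problems, for
deterministic algorithms in high dimension that may evaluate $f$ and all its
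derivatives exactly. No such algorithm whose solver steps are at least a fixed
multiple of $\dt$ can beat the growth $\sqrt N$. For strategies that correct
stage by stage, with time-dependent $f$ allowed, we find the optimal exponent
for every $k$ for the standard B-stable SDIRK methods of orders two, three and
four. The new corrections attain it.
\end{abstract}

\noindent{\bf Classification codes:} 65L04, 65L06, 65L20, 65L70, 65Y20.

\section{Overview}

Most of the work in applying a diagonally implicit Runge--Kutta (DIRK) method
to a stiff system
\begin{equation}\label{ODE}
y'=f(t,y),\qquad y(0)=y_0\in\R^d,
\end{equation}
goes into the implicit stages. The mixed accuracy framework of Grant
\cite{Grant} reduces this work by solving the stages with a cheaper function
$f_\eps$, where $\|f-f_\eps\|\le\eps$, and using $f$ everywhere else. Its
purpose is to make $\eps$ enter the final error multiplied by a power of the
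time-step $\dt$. On nonstiff problems this is achieved, and each explicit
correction supplies one more power.

On stiff problems the picture has been incomplete. Explicit corrections can
be unstable \cite{Burnett1,Burnett2}. Driscoll et al.\ \cite{Driscoll} studied
B-stable DIRK methods on contractive problems with $\|f'\|\le L$, and in the
stiff regime bounded the perturbation error at time $T$ by $O(\eps\dt LT)$.
They also introduced corrections stabilized by a matrix
$\Phi=(I-a_{ii}\dt J)^{-1}$. These perform well in experiments
\cite{Driscoll,Herrera}, and their analysis assumes that $J$ is close enough
to the Jacobian. The bounds in \cite{Smooth} for smooth perturbations also
contain $L$. The classical theory of stage perturbations \cite{FSU,HW} is free
of $L$, but it adds up the residuals and gives $O(\eps T)$. None of these
results retains a positive power of $\dt$ uniformly over contractive problems.

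In this work we determine how much of the perturbation can be removed
independently of the stiffness, and we give corrections that remove it. We
consider algebraically stable DIRK methods with positive weights and diagonal,
applied to contractive problems. Let $T=N\dt$, and let $y_N$ and $z_N$ be the
corrected and the exactly solved numerical solutions. With $k$ corrections per
stage, each costing one low accuracy solve, we obtain
\[
\|y_N-z_N\|\le C\eps\dt\,N^{1/2+\chi_k},\qquad
\chi_k=\frac{1}{2^{k+2}-2},
\]
for all $\dt>0$, with $C$ depending only on the tableau. After about
$\log_2\log_2N$ corrections the bound is $C\eps\sqrt{T\dt}$. Arbitrary solver
errors then accumulate no faster than independent random errors would. If $f'$
has Lipschitz constant $K$ and $K\eps$ is below a constant, the same algorithm
with $p$ corrections gives $C\eps T\dt^p$ for $\dt\le1/4$. This covers
semilinear problems with an arbitrarily stiff linear part.

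On the full contractive class these results are optimal in the following
sense. We consider deterministic algorithms that may evaluate $f$ and all its
derivatives exactly, in a dimension that is large compared with the number of
queries. If the solver steps are at least a fixed multiple of $\dt$, the rate
$\eps\sqrt{T\dt}$ cannot be improved, even for autonomous problems. For
stage-by-stage strategies and time-dependent $f$, reaching this rate requires
$\log_2\log_2N-O(1)$ corrections, for every method of order at least two whose
abscissae are distinct modulo one. In the same setting we find the best
possible rate for each $k$ for the three methods used in \cite{Driscoll}. It is
shown in Table \ref{tab:rates}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc|c}
corrections per stage & 0 & 1 & 2 & 3 & $k$\\ \hline
SDIRK2 and SDIRK4 & $0$ & $1/3$ & $3/7$ & $7/15$ & $1/2-\chi_k$\\
SDIRK3 & $1/4$ & $5/12$ & $13/28$ & $29/60$ & $1/2-\chi_k/2$
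\end{tabular}
\caption{The largest $m$ for which a stage-by-stage strategy guarantees a
perturbation error $O(\eps\dt^m)$ at a fixed final time, uniformly over
contractive problems (Theorem \ref{thm:main}).}
\label{tab:rates}
\end{table}

Several ingredients come from earlier work. The energy identity is that of
Burrage and Butcher \cite{BB} and Crouzeix \cite{Crouzeix}. Our averaged stages
lie in an enlargement of a monotone operator \cite{BIS}, and the identity that
controls them is the transportation formula of \cite{BSS}. For backward Euler,
the perturbed step is the hybrid extragradient step of Solodov and Svaiter
\cite{SS}, whose basic estimate already involves only the square of the
residual. Amplifying a residual before passing it to an inaccurate device is
familiar from iterative refinement \cite{Higham} and beta encoders \cite{DDGV}.
The lower bounds use a resisting oracle in the manner of Nemirovski and Yudin
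\cite{NY}. Exponents of the form $1/(2-2^{-k})$, with a $\log\log$ threshold,
also occur in batched bandit problems \cite{PRCS}.

Section \ref{sec:stability} analyzes DIRK methods whose stage derivatives need
not be values of $f$. Section \ref{sec:corr} introduces the corrections, and
Section \ref{sec:weights} selects their weights. The lower bounds and the main
theorem are in Section \ref{sec:lower}. Section \ref{sec:conclusions} reviews
the results and their scope.

\section{Accuracy and stability analysis with inexact stages}
\label{sec:stability}

Throughout, $f:\R\times\R^d\to\R^d$ is continuous and contractive in the
Euclidean inner product:
\begin{equation}\label{contractive}
(x-y,\,f(t,x)-f(t,y))\le0\qquad\text{for all }t,x,y.
\end{equation}
No bound on $f'$ is assumed. With $c_i=\sum_ja_{ij}$ and $t_{n,i}=(n+c_i)\dt$,
the exactly solved method starts from $z_0=y_0$ and reads
\begin{equation}\label{DIRK}
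z^{(i)}=z_n+\dt\sum_{j=1}^ia_{ij}f(t_{n,j},z^{(j)}),\qquad
z_{n+1}=z_n+\dt\sum_{i=1}^sb_if(t_{n,i},z^{(i)}).
\end{equation}
Writing $\mA=(a_{ij})$, $\vb=(b_i)$ and $\mB=\operatorname{diag}(\vb)$, we
always assume
\begin{equation}\label{coeff}
a_{ii}>0,\qquad b_i>0,\qquad \sum_ib_i=1,\qquad
M=\mB\mA+\mA^T\mB-\vb\vb^T\ \text{is positive semidefinite}.
\end{equation}
The stage equations then have unique solutions, and the method is B-stable:
the distance between two solutions of \eqref{DIRK} does not increase \cite{HW}.
We put $\bar a=\max_ia_{ii}$. The letters $C$ and $c$ denote positive constants
that depend only on $\mA$ and $\vb$.

The three methods of \cite{Driscoll} satisfy \eqref{coeff}. SDIRK2 is the
implicit midpoint rule, with $a_{11}=1/2$ and $b_1=1$. The other two are
\begin{align*}
\text{SDIRK3:}\quad&
\mA=\begin{pmatrix}\gamma&0\\1-2\gamma&\gamma\end{pmatrix},&&
b_1=b_2=\tfrac12,&&\gamma=\tfrac{3+\sqrt3}{6},\\
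\text{SDIRK4:}\quad&
\mA=\begin{pmatrix}\gamma&0&0\\ \frac12-\gamma&\gamma&0\\
2\gamma&1-4\gamma&\gamma\end{pmatrix},&&
b_1=b_3=\tfrac{1}{6(2\gamma-1)^2},&&
\gamma=\tfrac12+\tfrac{1}{\sqrt3}\cos\tfrac{\pi}{18},
\end{align*}
with $b_2=1-2b_1$ for SDIRK4.

A \emph{low accuracy solver} $\Sol$ receives a time $t$, a step $\tau>0$ and a
right-hand side $r$. It returns a vector $Y=\Sol(t,\tau,r)$ with
\begin{equation}\label{solver}
\|Y-r-\tau f(t,Y)\|\le\tau\eps .
\end{equation}
This holds if $Y=r+\tau f_\eps(t,Y)$ and $\|f(t,Y)-f_\eps(t,Y)\|\le\eps$, which
is the setting of \cite{Driscoll}. Nothing else is assumed about the solver
error, which may be discontinuous. Evaluations of $f$ and vector operations are
treated as exact.

For any vectors $x,\psi_1,\dots,\psi_s$, define
\begin{equation}\label{xi}
x_i=x+\sum_{j\le i}a_{ij}\psi_j,\qquad x_+=x+\sum_ib_i\psi_i .
\end{equation}
Expanding $\|x_+\|^2$ and substituting $x=x_i-\sum_ja_{ij}\psi_j$ in
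$(\psi_i,x)$ gives the identity of \cite{BB,Crouzeix},
\begin{equation}\label{energy}
\|x_+\|^2=\|x\|^2+2\sum_ib_i(\psi_i,x_i)-\sum_{i,j}M_{ij}(\psi_i,\psi_j).
\end{equation}

\subsection{General DIRK method}

Our corrections will produce at each stage a pair $(Y_i,F_i)$ in which $F_i$
need not equal $f(t_{n,i},Y_i)$. The solution is advanced by
\begin{equation}\label{pairDIRK}
r_i=y_n+\dt\sum_{j<i}a_{ij}F_j,\qquad y_{n+1}=y_n+\dt\sum_{i=1}^sb_iF_i .
\end{equation}
We measure the pairs by a bound $\rho\ge0$ on the residual and a bound
$\omega\ge0$ on the loss of contractivity:
\begin{subequations}\label{pair}
\begin{align}
\|Y_i-r_i-a_{ii}\dt F_i\|&\le\rho,\label{pairA}\\
\dt\,\big(Y_i-z,\,F_i-f(t_{n,i},z)\big)&\le\omega
\qquad\text{for all }z\in\R^d.\label{pairB}
\end{align}
\end{subequations}
These two defects accumulate at different rates. From now on,
$E=\max_{n\le N}\|y_n-z_n\|$.

\begin{lem}\label{lem:general}
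If \eqref{pair} holds at every stage of $N$ steps, then
$E\le C(\sqrt{N\omega}+N\rho)$.
\end{lem}

\begin{proof}
In \eqref{xi} take $x=z_n-y_n$ and $\psi_i=\dt\,(f(t_{n,i},z^{(i)})-F_i)$. Then
$x_+=z_{n+1}-y_{n+1}$, and $x_i=z^{(i)}-r_i-a_{ii}\dt F_i$ is within $\rho$ of
$z^{(i)}-Y_i$. Using \eqref{pairB} with $z=z^{(i)}$, we get
\begin{equation}\label{stageineq}
(\psi_i,x_i)\le\omega+\rho\|\psi_i\| .
\end{equation}
Inserting the definition of $x_i$ gives
\[
a_{ii}\|\psi_i\|^2\le\omega+\|\psi_i\|
\Big(\rho+\|x\|+\sum_{j<i}|a_{ij}|\,\|\psi_j\|\Big).
\]
By induction on $i$, the quantity $P=\max_i\|\psi_i\|$ is at most
$C(\|x\|+\rho+\sqrt\omega)$. Now \eqref{energy} and \eqref{coeff} yield
\[
\|x_+\|^2-\|x\|^2\le2(\omega+\rho P)\le C(\omega+\rho^2+\rho\|x\|).
\]
Summing over the steps gives $E^2\le CN(\omega+\rho^2+\rho E)$, which implies
the claim.
\end{proof}

\subsection{The third order method}

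The dissipation of SDIRK3 absorbs part of the residual.

\begin{lem}\label{lem:sdirk3}
For SDIRK3, the hypothesis of Lemma \ref{lem:general} gives
$E\le C(\sqrt{N\omega}+N^{3/4}\rho)$.
\end{lem}

\begin{proof}
Keep the notation above, and let $\Gamma=\omega+\rho P$ and $u=\psi_2-\psi_1$.
For this method \eqref{energy} reads $\|x_+\|^2-\|x\|^2=2\Gamma-D$, where
\[
D=\big[\Gamma-(\psi_1,x_1)\big]+\big[\Gamma-(\psi_2,x_2)\big]
+(\gamma-\tfrac14)\|u\|^2 .
\]
All three terms are nonnegative by \eqref{stageineq}. Hence
$\|u\|\le C\sqrt D$ and $(\psi_1,x_1)-(\psi_2,x_2)\le D$. From
$x_1=x+\gamma\psi_1$ and $x_2=x+(1-\gamma)\psi_1+\gamma u$ we compute
\[
(2\gamma-1)\|\psi_1\|^2=(\psi_1,x_1)-(\psi_2,x_2)+(u,\,x+\psi_1+\gamma u).
\]
Since $2\gamma>1$, it follows that $P^2\le C(D+\|x\|\sqrt D)$. By Young's
inequality,
\[
\|x_+\|^2-\|x\|^2\le2\omega+C\rho\big(D^{1/2}+\|x\|^{1/2}D^{1/4}\big)-D
\le C\big(\omega+\rho^2+\rho^{4/3}\|x\|^{2/3}\big).
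\]
Summing gives $E^2\le CN(\omega+\rho^2+\rho^{4/3}E^{2/3})$, which implies the
claim.
\end{proof}

\section{Stability and accuracy of averaged corrections}\label{sec:corr}

The uncorrected method has $\omega=0$ and $\rho=\bar a\eps\dt$. Lemma
\ref{lem:general} suggests accepting a positive $\omega$ in exchange for a
smaller $\rho$. The residual of a stage is known, because $f$ can be evaluated
accurately. We therefore ask the solver to overshoot in the opposite direction,
and give the answer a small weight. The old residual cancels, and the new solver
error is multiplied by that weight.

Consider one stage, with $r=r_i$ and $\tau=a_{ii}\dt$. We abbreviate
$f(t_{n,i},\cdot)$ to $f$ and $\Sol(t_{n,i},\tau,\cdot)$ to $\Sol$. Fix weights
$1=\theta_0\ge\theta_1\ge\dots\ge\theta_k>0$.

\begin{framed}
\noindent{\bf Averaged correction algorithm:}
Set $Y_{[0]}=\Sol(r)$ and $F_{[0]}=f(Y_{[0]})$. Write
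$\rho_{[j]}=Y_{[j]}-r-\tau F_{[j]}$ for the residuals. For $j=1,\dots,k$:
\begin{enumerate}
\item Solve in low accuracy,
$\hat Y=\Sol\big(r-(\theta_j^{-1}-1)\rho_{[j-1]}\big)$.
\item Average,
\[
Y_{[j]}=(1-\theta_j)Y_{[j-1]}+\theta_j\hat Y,\qquad
F_{[j]}=(1-\theta_j)F_{[j-1]}+\theta_jf(\hat Y).
\]
\item If $\|Y_{[j]}-r-\tau f(Y_{[j]})\|\le2\theta_j\tau\eps$, replace $F_{[j]}$
by $f(Y_{[j]})$.
\end{enumerate}
Use $(Y_i,F_i)=(Y_{[k]},F_{[k]})$ in \eqref{pairDIRK}.
\end{framed}

No Jacobian or stabilization matrix appears. On a stiff nonlinear problem
$f(Y_{[j]})$ can be far from the averaged derivative, and step 3 accepts it only
when it is safe to do so. The loss of contractivity is governed by
\[
\Theta=\sum_{j=1}^k\frac{\theta_{j-1}^2}{\theta_j}.
\]
For some statements we also assume that the Jacobian $f'=\partial f/\partial y$
exists and satisfies
\begin{equation}\label{K}
\|f'(t,x)-f'(t,y)\|\le K\|x-y\| .
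\end{equation}
Adding a linear term to $f$, however stiff, does not change $K$.

\begin{lem}\label{lem:corr}
The algorithm returns a pair with
\[
\|\rho_{[k]}\|\le2\theta_k\tau\eps,\qquad
\big(Y_{[k]}-z,\,F_{[k]}-f(z)\big)\le\tfrac94\,\Theta\tau\eps^2
\quad\text{for all }z.
\]
If \eqref{K} holds and $\theta_j/\theta_{j-1}\ge3\tau\sqrt{K\eps}$ for all $j$,
then $F_{[k]}=f(Y_{[k]})$.
\end{lem}

\begin{proof}
We use induction on the number of corrections. With none, the claims follow
from \eqref{solver} and \eqref{contractive}. At correction $j$, write
$\theta=\theta_j$, $\Delta Y=\hat Y-Y_{[j-1]}$ and
$\Delta F=f(\hat Y)-F_{[j-1]}$. By \eqref{solver} there is a vector $\xi$ with
$\|\xi\|\le\tau\eps$ and
\[
\hat Y-\tau f(\hat Y)=r-(\theta^{-1}-1)\rho_{[j-1]}+\xi .
\]
Subtracting $Y_{[j-1]}-\tau F_{[j-1]}=r+\rho_{[j-1]}$ gives
\begin{equation}\label{jump}
\Delta Y-\tau\Delta F=\xi-\rho_{[j-1]}/\theta,\qquad
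\|\Delta Y-\tau\Delta F\|\le3\tau\eps\,\theta_{j-1}/\theta_j .
\end{equation}
The residual after step 2 is
$\rho_{[j-1]}+\theta(\Delta Y-\tau\Delta F)=\theta\xi$. After step 3 its norm is
therefore at most $2\theta_j\tau\eps$.

For the pair from step 2, bilinearity gives
\begin{align*}
\big(Y_{[j]}-z,F_{[j]}-f(z)\big)
={}&(1-\theta)\big(Y_{[j-1]}-z,F_{[j-1]}-f(z)\big)\\
&+\theta\big(\hat Y-z,f(\hat Y)-f(z)\big)-\theta(1-\theta)(\Delta Y,\Delta F).
\end{align*}
The second term is nonpositive. Since
$-4\tau(\Delta Y,\Delta F)\le\|\Delta Y-\tau\Delta F\|^2$, the third is at most
$\frac94\tau\eps^2\theta_{j-1}^2/\theta_j$. If step 3 replaces $F_{[j]}$, the
left side becomes nonpositive. This proves the second bound.

Finally, assume the additional hypotheses and $F_{[j-1]}=f(Y_{[j-1]})$.
Contractivity gives $\|\Delta Y\|\le\|\Delta Y-\tau\Delta F\|$. Expand
$f(Y_{[j-1]})$ and $f(\hat Y)$ about $Y_{[j]}$. The linear terms cancel in the
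average, so after step 2, by \eqref{jump},
\[
\tau\|F_{[j]}-f(Y_{[j]})\|\le\tfrac12\tau K\theta(1-\theta)\|\Delta Y\|^2
\le\tfrac92K\tau^3\eps^2\,\theta_{j-1}^2/\theta_j\le\tfrac12\theta_j\tau\eps .
\]
The test in step 3 is therefore passed, and $F_{[j]}=f(Y_{[j]})$.
\end{proof}

\begin{thm}\label{thm:stable}
Assume \eqref{contractive}, \eqref{coeff} and \eqref{solver}. For every $\dt>0$
and $T=N\dt$, the corrected method satisfies
\begin{equation}\label{stable}
E\le C\eps\big(\sqrt{\Theta T\dt}+\theta_kT\big).
\end{equation}
If also \eqref{K} holds and $\theta_j/\theta_{j-1}\ge3\bar a\dt\sqrt{K\eps}$ for
all $j$, then $E\le C\eps\theta_kT$.
\end{thm}

\begin{proof}
Lemma \ref{lem:corr} gives \eqref{pair} with $\rho=2\bar a\theta_k\eps\dt$ and
$\omega=\frac94\bar a\Theta\eps^2\dt^2$. Under the additional hypotheses it gives
$\omega=0$. Apply Lemma \ref{lem:general}.
\end{proof}

\begin{rmk}
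This is the sense in which the corrections are unconditionally stable. For any
time-step and any stiffness, B-stability shows that two corrected runs differ
by at most their initial distance plus twice the right side of \eqref{stable}.
\end{rmk}

\section{Defining the weights $\theta_j$}\label{sec:weights}

We want $\theta_k$ small and $\Theta$ moderate. A term $\theta_{j-1}^2/\theta_j$
of $\Theta$ stays bounded even when the weight is squared, so the weights can
decrease doubly exponentially. For $\beta\ge1$, the choice
\begin{equation}\label{weights}
\theta_j=2^{-j}\beta^{\,1-2^j}\qquad\text{gives}\qquad
\theta_{j-1}^2/\theta_j=2^{2-j}\beta,\quad \Theta\le4\beta .
\end{equation}
The first choice in the next theorem is designed for the worst case, the second
for high order under \eqref{K}, and the third for both.

\begin{thm}\label{thm:weights}
Assume \eqref{contractive}, \eqref{coeff} and \eqref{solver}, and let
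$\chi_k=1/(2^{k+2}-2)$.
\begin{enumerate}
\item[(a)] For any $k\ge0$, the weights \eqref{weights} with $\beta=N^{2\chi_k}$
give
\[
E\le C\eps\dt\,N^{1/2+\chi_k}.
\]
In particular $E\le C\eps\sqrt{T\dt}$ once $2^{k+2}\ge2+\log_2N$. For SDIRK3,
the choice $\beta=N^{\chi_k}$ gives $E\le C\eps\dt\,N^{1/2+\chi_k/2}$.
\item[(b)] Let $\dt\le1/4$ and $k=p\ge1$. The weights $\theta_j=\dt^j$ give
$E\le C\eps(\sqrt T+T\dt^p)$.
\item[(c)] Let $\dt\le1/4$ and $k=p+\lfloor\log_2\log_2(1/\dt)\rfloor$ with
$p\ge1$. The weights $\theta_j=\theta_{j-1}\max\{2^{-1-2^{j-1}},\dt\}$ give
$E\le C\eps(\sqrt{T\dt}+T\dt^p)$.
\end{enumerate}
If \eqref{K} holds with $9\bar a^2K\eps\le1$, then in both (b) and (c)
\[
E\le C\eps T\dt^p .
\]
\end{thm}

\begin{proof}
(a) The right side of \eqref{stable} is $C\eps\dt(\sqrt{N\Theta}+N\theta_k)$.
Since $2\chi_k(2^k-1)=\frac12-\chi_k$, the choice $\beta=N^{2\chi_k}$ gives
$N\theta_k\le N^{1/2+\chi_k}$ and $\sqrt{N\Theta}\le2N^{1/2+\chi_k}$. If
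$2^{k+2}\ge2+\log_2N$, then $N^{\chi_k}\le2$. For SDIRK3, Lemma
\ref{lem:sdirk3} replaces $N\theta_k$ by $N^{3/4}\theta_k$. With
$\beta=N^{\chi_k}$, both terms are at most $2N^{1/2+\chi_k/2}$.

(b) Here $\Theta=\sum_{j=1}^p\dt^{j-2}\le2/\dt$ and $\theta_k=\dt^p$.

(c) Let $m\ge1$ be the largest integer with $2^{-1-2^{m-1}}\ge\dt$. Then
$m-1\le\log_2\log_2(1/\dt)$, so $k\ge m+p-1$. For $j\le m$ the weights are
\eqref{weights} with $\beta=2$. The maximality of $m$ gives
$\theta_m\le2^{-2^m}<2\dt$, and so $\theta_j\le2\dt^{j-m+1}$ for $j\ge m$. Thus
$\theta_k\le2\dt^p$ and
$\Theta\le8+\sum_{j>m}\theta_{j-1}/\dt\le8+2/(1-\dt)<11$.

In (b) and (c), every ratio $\theta_j/\theta_{j-1}$ is at least $\dt$. The last
claim follows from the second part of Theorem \ref{thm:stable}.
\end{proof}

\begin{rmk}
The condition for square root growth in (a) holds with two corrections for
$N\le2^{14}$, and with three for $N\le2^{30}$. The algorithm does not need to
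know $K$, and \eqref{K} is used only on the segments from $Y_{[j-1]}$ to
$\hat Y$. In (b) and (c) the amplified residual moves the right-hand side by at
most $2\bar a\eps$, so \eqref{solver} is needed only near the original stage
equation.
\end{rmk}

\section{Lower bounds for correction strategies}\label{sec:lower}

We now ask whether a different use of the solver and of $f$ could do better.
Take $y_0=0$. An \emph{algorithm} is a deterministic procedure that knows $d$,
$\eps$, $\dt$, $N$ and the tableau. It makes at most $Q$ queries, each of which
may depend on the earlier answers, and then outputs a vector $y_N$. There are
two kinds of query.
\begin{itemize}
\item An \emph{evaluation} at $(t,Y)$ returns $f$ and all its partial
derivatives at $(t,Y)$, exactly.
\item A \emph{solver call} returns $Y=\Sol(t,\tau,r)$, together with $f$ and all
its partial derivatives at $(t,Y)$.
\end{itemize}
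All other computation is free. A query whose answer is already known can be
omitted, so we assume that there are none.

A \emph{$k$-correction strategy} is an algorithm whose solver calls follow the
order of the stages. At stage $i$ of step $n$ it makes at most $k+1$ calls, with
$t=t_{n,i}$, $\tau=a_{ii}\dt$ and arbitrary right-hand sides. Its evaluations,
its memory and its output formula are unrestricted. The method of Section
\ref{sec:corr} is an example.

A problem is \emph{admissible} if $f$ is infinitely differentiable, globally
Lipschitz in $y$ and contractive, and $\Sol$ satisfies \eqref{solver}.

\subsection{Constructing a problem from the queries}

We first answer the queries, and afterwards find an admissible problem that
agrees with the answers. Two classical theorems are needed. Kirszbraun's theorem
\cite{Kirszbraun} says that a nonexpansive map from a subset of $\R^d$ into
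$\R^d$ has a nonexpansive extension to $\R^d$. For the second, call
$G\subset\R^d\times\R^d$ \emph{monotone} if $(W-W',Y-Y')\ge0$ for all pairs
$(Y,W)$ and $(Y',W')$ in $G$. Minty's theorem \cite{Minty} implies that for such
a set, any $\alpha>0$ and any $r\in\R^d$, there is a pair $(Y,W)$ with
$Y+\alpha W=r$ such that $G\cup\{(Y,W)\}$ is monotone.

\begin{lem}\label{lem:interp}
Let $X_1,\dots,X_q\subset\R^d$ be compact and let $F_1,\dots,F_q\in\R^d$.
Suppose that $(F_l-F_m,x-y)<0$ whenever $l\ne m$, $x\in X_l$ and $y\in X_m$.
Then there is an infinitely differentiable, globally Lipschitz, contractive map
that equals $F_l$ near $X_l$ for every $l$.
\end{lem}

\begin{proof}
By compactness there are $\varrho,\mu>0$ such that the $2\varrho$-neighborhoods
of the $X_l$ are disjoint, and $(F_l-F_m,x-y)\le-\mu\|F_l-F_m\|^2$ for $x$ in
the $l$th and $y$ in the $m$th neighborhood. Define $U(x)=x+2\mu F_l$ on the
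$l$th neighborhood. Expanding $\|U(x)-U(y)\|^2$ shows that $U$ is nonexpansive.
Extend it by Kirszbraun's theorem. Then $(U-I)/(2\mu)$ is Lipschitz and
contractive. Convolving it with a nonnegative mollifier of radius $\varrho$
gives the required map.
\end{proof}

In the next lemma, the $l$th query is answered by reporting that $f$ has the
value $F_l$ and zero derivatives at $(t_l,Y_l)$. Here $Y_l$ is the evaluation
point or the solver output. Part (iii) describes values of $f$ that remain
possible after all the queries.

\begin{lem}\label{lem:oracle}
Suppose that $d\ge3Q+2$ and that all solver calls of an algorithm have
$\tau\ge\tau_0>0$. Put $\delta=\eps\tau_0$, and let $\tau_*\ge\tau_0$, $R>0$ and
$\eta>0$. Then there are answers $(t_l,Y_l,F_l)$, orthonormal vectors $g_l$ (one
per query) and $g_*$, and a vector $v$ with $\|v\|\le\eta$, such that:
\begin{enumerate}
\item[(i)] The answers to solver calls satisfy \eqref{solver}. If $l\ne m$ and
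$t_l=t_m$, then $(F_l-F_m,Y_l-Y_m)<0$.
\item[(ii)] We have $g_m\perp Y_l$ for $m>l$, and $(2Y_l,g_l)=\delta$ for every
solver call $l$. The vector $g_*$ is orthogonal to all $Y_l$, to $v$, and to the
output $y_N$.
\item[(iii)] Let $\zeta$ lie in the span of $g_*$ and the $g_l$ of the solver
calls, and let $\|\zeta\|,\|F\|\le R$. Fix $t$. If
\begin{equation}\label{hidden}
\|\zeta-\tau_*F-2Y_l\|^2\ge\|\zeta+\tau_*F\|^2+\delta^2/2
\end{equation}
for every solver call $l$ with $t_l=t$, then $(F-F_l,\zeta+v-Y_l)<0$ for every
query $l$ with $t_l=t$.
\end{enumerate}
\end{lem}

\begin{proof}
Decrease $\eta$ so that $\eta\le1$ and
\begin{equation}\label{eta}
\sqrt{A^2+\delta^2/2}>A+2\eta\qquad\text{for }0\le A\le(1+\tau_*)R .
\end{equation}
Put $\sigma=\eta/\sqrt Q$. The answers will have the form $F_l=-Y_l/\tau_*-W_l$.
Define
\[
\mathcal Z_m=\{z:\ \|z\|\le R+1,\ (z,g_l)=-\sigma
\text{ for every evaluation }l\le m\}.
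\]
We maintain the property that, for each $t$, the set
\[
G_m(t)=\{(Y_l,W_l):l\le m,\ t_l=t\}\cup(\mathcal Z_m\times\{0\})
\]
is monotone. This is true for $m=0$. The sets $\mathcal Z_m$ decrease, so at
query $m$ only the time $t=t_m$ needs attention.

\emph{Solver calls.} By Minty's theorem there is a pair $(Y,W)$ with
$(1+\tau/\tau_*)Y+\tau W=r$ such that $G_{m-1}(t)\cup\{(Y,W)\}$ is monotone.
Choose a unit vector $g_m$ orthogonal to $Y$, $W$ and all earlier
$Y_l,W_l,g_l$. Set
\[
Y_m=Y+\tfrac12\delta g_m,\qquad W_m=W .
\]
The shift by $g_m$ changes none of the inner products in the definition of
monotonicity, so $G_m(t)$ is monotone. The residual is
$Y_m-r-\tau F_m=\frac12(1+\tau/\tau_*)\delta g_m$. Its norm is at most
$\frac12\eps(\tau_0+\tau)\le\tau\eps$.

\emph{Evaluations.} The point $Y_m$ is prescribed. There is a vector $W$ with
$(W-W_l,Y_m-Y_l)\ge0$ for all earlier $l$ with $t_l=t$. Otherwise Farkas' lemma
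would give weights $\alpha_l\ge0$ with sum one such that
$Y_m=\sum_l\alpha_lY_l$ and $\sum_l\alpha_l(W_l,Y_m-Y_l)>0$. But that sum equals
\[
-\tfrac12\sum_{l,j}\alpha_l\alpha_j(W_l-W_j,Y_l-Y_j)\le0 .
\]
Choose a unit vector $g_m$ orthogonal to $Y_m$, $W$ and all earlier
$Y_l,W_l,g_l$, and set $W_m=W+\Omega g_m$. The inequalities with the earlier
pairs do not depend on $\Omega$. For $z\in\mathcal Z_m$,
\[
(W_m,Y_m-z)=(W,Y_m-z)+\Omega\sigma .
\]
Since $\mathcal Z_m$ is bounded, we can take $\Omega$ so large that this is
nonnegative and
\begin{equation}\label{wall}
(F-F_m,z-Y_m)=(F+Y_m/\tau_*,\,z-Y_m)-(W_m,Y_m-z)<0
\end{equation}
for all $z\in\mathcal Z_m$ and $\|F\|\le R$. Then $G_m(t)$ is monotone.

After the last query, let $v=-\sigma\sum g_l$, summed over the evaluations.
Choose a unit vector $g_*$ orthogonal to $y_N$ and all $Y_l,g_l$. The bound on
$d$ leaves room for all these choices, and (ii) holds by construction. The
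points belonging to one time are distinct, because known values are not
requested and every solver output has a new direction. Monotonicity then gives
$(F_l-F_m,Y_l-Y_m)\le-\|Y_l-Y_m\|^2/\tau_*<0$, which completes (i).

In (iii), the point $z=\zeta+v$ lies in every $\mathcal Z_m$. For evaluations the
claim is \eqref{wall}. For a solver call we have $(W_l,Y_l-z)\ge0$, and so
\[
4\tau_*(F-F_l,z-Y_l)\le4(\tau_*F+Y_l,\,z-Y_l)
=\|z+\tau_*F\|^2-\|z-\tau_*F-2Y_l\|^2 .
\]
This is negative by \eqref{hidden}, \eqref{eta} and $\|v\|\le\eta$.
\end{proof}

\subsection{The square root barrier}

The first lower bound allows any number of solver calls, in any order. It holds
on problems for which the exactly solved method is as accurate as we please.

\begin{thm}\label{thm:barrier}
Assume \eqref{coeff} and let $\bar c=\max\{1,|c_1|,\dots,|c_s|\}$. Consider an
algorithm with at most $Q$ queries in dimension $d\ge3Q+2$, all of whose solver
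calls have $\tau\ge\tau_0>0$. For every $\eta>0$ there is an autonomous admissible
problem for which $\|z_N-y(T)\|\le2\eta$ and
\[
\min\big\{\|y_N-y(T)\|,\ \|y_N-z_N\|\big\}\ge\frac{\eps}{3}\sqrt{T\tau_0/\bar c}.
\]
\end{thm}

\begin{proof}
Let $\mu=\eps\sqrt{\tau_0/(8\bar cT)}$. Apply Lemma \ref{lem:oracle} with
$\tau_*=\tau_0$ and $R=\mu(1+\bar cT)$, treating all query times as equal. Take
$F=\mu g_*$ and $\zeta=tF$ with $|t|\le\bar cT$. For every solver call, part (ii)
gives
\[
\|\zeta-\tau_0F-2Y_l\|^2-\|\zeta+\tau_0F\|^2
=\|2Y_l\|^2-4t\tau_0\mu^2\ge\delta^2-\delta^2/2 .
\]
So \eqref{hidden} holds. By (i), (iii) and Lemma \ref{lem:interp}, there is a
smooth, globally Lipschitz, contractive $f$ that equals $F_l$ near each $Y_l$ and
equals $F$ on the segment $\{v+tF:|t|\le\bar cT\}$. Let $\Sol$ return the chosen
answers on the calls that were made, and solve exactly otherwise. On this
problem the algorithm receives the chosen answers and outputs $y_N$.

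Started from $v$, both the differential equation and \eqref{DIRK} move along the
segment, because $|t_{n,i}|\le\bar cT$. Both end at $v+TF$. By contractivity and
B-stability, $y(T)$ and $z_N$ are within $\eta$ of that point. On the other hand,
\[
(v+TF-y_N,\,g_*)=T\mu=\eps\sqrt{T\tau_0/(8\bar c)} .
\]
Since $\sqrt8<3$, the claim follows once $\eta$ is small enough, which we may
assume.
\end{proof}

\subsection{A limited number of corrections}

With only $k$ corrections, the unseen solution can grow faster. We first
describe one step of this solution in the plane. Identify $\R^2$ with
$\mathbb C$, with the real inner product. Put $\lambda=2^{-k}$ and
\begin{equation}\label{nu}
\nu=\lambda\quad\text{for SDIRK2 and SDIRK4},\qquad
\nu=\frac{2\lambda}{4-\lambda}\quad\text{for all other methods}.
\end{equation}
Then $0<\nu\le1$, and $1/(2-\nu)$ equals $\frac12+\chi_k$ in the first case and
$\frac12+\frac12\chi_k$ in the second.

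\begin{lem}\label{lem:plane}
Let the method satisfy \eqref{coeff} and have order at least two. There is
$\kappa_0\in(0,1]$, depending only on the tableau, with the following property.
For every $k\ge0$ and every real $x\ge1$ there are
$\psi_1,\dots,\psi_s\in\mathbb C$ such that the quantities \eqref{xi} satisfy
\[
(\psi_i,x_i)=0\ \ (i<s),\qquad 8a_{ss}(\psi_s,x_s)\le\ell^\lambda,\qquad
|x_+|^2\ge x^2+\kappa_0x^\nu .
\]
Here $\ell>0$ is the distance from $r=x_s-a_{ss}\psi_s$ to the line $\R x_+$.
\end{lem}

\begin{proof}
We construct a step from the point $1$ with $\psi_i=w_ix_i$, and then multiply it
by $x$. The numbers $w_1,\dots,w_{s-1}$ will be purely imaginary, and $w_s$ will
have a small real part $\sigma>0$. The stage equations are then solvable,
$(\psi_i,x_i)=0$ for $i<s$, and $(\psi_s,x_s)=\sigma|x_s|^2$.

\emph{General method.} Let $\ve$ be the vector of ones. Second order gives
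$\ve^TM\ve=2\sum_ib_ic_i-1=0$, and so $M\ve=0$. The last component of this
equation is $b_s(c_s+a_{ss}-1)=0$, so $c_s=1-a_{ss}$.

Take $w_i=\ii\phi$ for $i<s$ and $w_s=\ii\phi+\sigma$, with $0<\sigma\le\phi^2$.
As $\phi\to0^+$, uniformly in $\sigma$,
\[
\psi_i=\ii\phi+O(\phi^2),\qquad x_+=1+\ii\phi+O(\phi^2),\qquad
r=1+(1-2a_{ss})\ii\phi+O(\phi^2).
\]
Since $M\ve=0$, the quadratic form in \eqref{energy} is at most $C_0\phi^4$ for a
constant $C_0$. Choose $\sigma=\Lambda\phi^4$ with $\Lambda=(C_0+1)/b_s$. For
small $\phi$ we have $\frac12\le|x_s|^2\le2$, and therefore
\[
|x_+|^2\ge1+\phi^4,\qquad(\psi_s,x_s)\le2\Lambda\phi^4,\qquad\ell\ge a_{ss}\phi .
\]
Multiply the step by $x$, with $\phi=\kappa x^{-(2-\lambda)/(4-\lambda)}\le\kappa$.
Then $\phi^4x^2=\kappa^4x^\nu$ and $(\phi x)^\lambda=\kappa^\lambda x^\nu$. Fix
$\kappa\le1$ so small that the estimates above hold, $16\Lambda\kappa^3\le1$ and
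$a_{ss}\kappa\le1$. The scaled step satisfies $|x_+|^2\ge x^2+\kappa^4x^\nu$ and
\[
8a_{ss}(\psi_s,x_s)\le16a_{ss}\Lambda\kappa^4x^\nu\le a_{ss}\kappa x^\nu
\le(a_{ss}\kappa)^\lambda x^\nu\le\ell^\lambda .
\]

\emph{SDIRK2 and SDIRK4.} These methods admit steps with large stage increments
and no dissipation. For SDIRK2 take $w_1=2\ii+\sigma$. At $\sigma=0$ we find
$r=1$, $x_1=(1+\ii)/2$ and $x_+=\ii$. For SDIRK4 take
$(w_1,w_2,w_3)=(\ii/\gamma,\,0,\,-\ii/\gamma+\sigma)$. At $\sigma=0$ we find
$x_1=x_3=(1+\ii)/2$, $\psi_3=-\psi_1$, $r=\ii$ and $x_+=1$.

In both cases $|x_+|=\ell=1$ and $|x_s|^2=\frac12$ at $\sigma=0$. By
\eqref{energy} the quadratic form vanishes there. It is a smooth nonnegative
function of the real variable $\sigma$, so it is $O(\sigma^2)$. For small
$\sigma>0$ we conclude that
\[
|x_+|^2\ge1+\tfrac12b_s\sigma,\qquad(\psi_s,x_s)\le\sigma,\qquad\ell\ge\tfrac12 .
\]
Multiply by $x$, with $\sigma=\kappa x^{\lambda-2}\le\kappa$, where $\kappa\le1$
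is small and $16a_{ss}\kappa\le1$. Then
$|x_+|^2\ge x^2+\frac12b_s\kappa x^\lambda$ and
$8a_{ss}(\psi_s,x_s)\le\frac12x^\lambda\le(x/2)^\lambda\le\ell^\lambda$.
\end{proof}

The last stage of this step expands distances from the origin. We now place the
step in $\R^d$ so that $k+1$ solver calls cannot rule it out.

\begin{thm}\label{thm:limited}
Let the method satisfy \eqref{coeff}, have order at least two, and have
$c_i-c_j\notin\mathbb Z$ for $i\ne j$. Let $\nu$ be given by \eqref{nu}. For every
$k$-correction strategy with at most $Q$ queries in dimension
$d\ge3Q+3(k+1)N+2$, there is an admissible problem, in general time-dependent,
with
\[
\|y_N-z_N\|\ge c\,\eps\dt\,N^{1/(2-\nu)} .
\]
\end{thm}

\begin{proof}
By adding calls whose answers are ignored, we may assume that the last stage of
every step uses exactly $k+1$ calls. Let $\tau_0=\dt\min_ia_{ii}$ and
$\tau_*=a_{ss}\dt$. Choose the unit of length so that $\delta=\eps\tau_0=1$.

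\emph{Growth in the plane.} Put $R_0=1$. For $n=0,\dots,N-1$, take the step of
Lemma \ref{lem:plane} with $x=R_n$, and let $R_{n+1}=|x_+|$. Since
$1-\nu/2\ge\frac12$ and $\sqrt{1+u}\ge1+u/3$ on $[0,1]$,
\[
R_{n+1}^{2-\nu}\ge R_n^{2-\nu}\big(1+\kappa_0R_n^{\nu-2}\big)^{1/2}
\ge R_n^{2-\nu}+\kappa_0/3 .
\]
Hence
\begin{equation}\label{RN}
R_N\ge\tfrac13\kappa_0N^{1/(2-\nu)} .
\end{equation}
Apply Lemma \ref{lem:oracle} with $\eta=1$, and with $R$ larger than every
$|x_i|$ and $|\psi_i|/\dt$ in these $N$ steps. Let $Y_{n,j}$ and $g_{n,j}$, for
$j=0,\dots,k$, belong to the successive calls at the last stage of step $n$. Let
$H_n$ be the span of $g_*$ and all $g_{m,j}$ with $m\ge n$.

\emph{Placing the steps in $\R^d$.} We work backward from $\zeta_N=R_Ng_*$.
Suppose that $\zeta_{n+1}\in H_{n+1}$ has norm $R_{n+1}$, and let
$x_i,\psi_i,x_+,r,\ell$ refer to the $n$th planar step. For $V\ge0$ define
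$h_0,\dots,h_{k+1}$ recursively by
\begin{equation}\label{tilt}
2h_j=V+\sum_{i<j}h_i^2 .
\end{equation}
The sum $\sum_{j\le k}h_j^2$ is continuous in $V$, vanishes at $V=0$ and is
unbounded. Choose $V$ so that it equals $\ell^2$. From
$1+2h_{j+1}=(1+h_j)^2\le(1+2h_j)^2$ we get
$\ell^2\le1+2h_{k+1}\le(1+V)^{2^{k+1}}$. Thus
\begin{equation}\label{gain}
1+V\ge\max\{1,\ell^\lambda\}\ge\tfrac12+\tfrac12\ell^\lambda .
\end{equation}
Let $\iota:\mathbb C\to H_n$ be the real linear isometry that maps $x_+$ to
$\zeta_{n+1}$, and maps the component of $r$ orthogonal to $x_+$ to
$-\sum_{j\le k}h_jg_{n,j}$. Define
\[
\zeta_n=\iota(R_n),\qquad\zeta_{n,i}=\iota(x_i),\qquad F_{n,i}=\iota(\psi_i)/\dt .
\]
Then $\zeta_n\in H_n$ has norm $R_n$, and \eqref{xi} becomes
\begin{equation}\label{zeta}
\zeta_{n,i}=\zeta_n+\dt\sum_{j\le i}a_{ij}F_{n,j},\qquad
\zeta_{n+1}=\zeta_n+\dt\sum_ib_iF_{n,i}.
\end{equation}

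\emph{Consistency with the answers.} We verify \eqref{hidden} for
$(\zeta,F)=(\zeta_{n,i},F_{n,i})$ and $t=t_{n,i}$. The stage times are distinct,
so the only solver calls at this time are those of this stage.

Let $i<s$. By Lemma \ref{lem:oracle}(ii), the outputs of these calls are
orthogonal to $H_n$ and have $\|2Y_l\|\ge1$. Since $(\zeta,F)=0$,
\[
\|\zeta-\tau_*F-2Y_l\|^2=\|\zeta+\tau_*F\|^2+\|2Y_l\|^2\ge\|\zeta+\tau_*F\|^2+1 .
\]

Let $i=s$. Then $\zeta-\tau_*F=\iota(r)=u-\sum_{m\le k}h_mg_{n,m}$, where $u$ is
a multiple of $\zeta_{n+1}$. The vector $2Y_{n,j}$ is orthogonal to $u$ and to
$g_{n,m}$ for $m>j$, and its component along $g_{n,j}$ is $1$. Bessel's
inequality and \eqref{tilt} give
\[
\|\zeta-\tau_*F-2Y_{n,j}\|^2\ge\|u\|^2+(1+h_j)^2+\sum_{j<m\le k}h_m^2=|r|^2+1+V .
\]
By Lemma \ref{lem:plane},
\[
\|\zeta+\tau_*F\|^2=|r|^2+4a_{ss}(\psi_s,x_s)\le|r|^2+\tfrac12\ell^\lambda .
\]
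Together with \eqref{gain}, this proves \eqref{hidden}.

\emph{The problem.} Only finitely many times are query times or stage times. For
each such time $t'$, Lemmas \ref{lem:oracle} and \ref{lem:interp} give a smooth,
globally Lipschitz, contractive map $f_{t'}$ that equals $F_l$ near $Y_l$
whenever $t_l=t'$, and equals $F_{n,i}$ near $\zeta_{n,i}+v$ if $t'=t_{n,i}$. Take
smooth nonnegative functions $\varphi_{t'}$ with disjoint compact supports, each
equal to one near $t'$, and set
\[
f(t,y)=\sum_{t'}\varphi_{t'}(t)f_{t'}(y).
\]
Define $\Sol$ as in the proof of Theorem \ref{thm:barrier}. This problem is
admissible and reproduces all the answers.

By \eqref{zeta}, the method \eqref{DIRK} started from $\zeta_0+v$ ends at
$\zeta_N+v$. B-stability gives $\|z_N-\zeta_N-v\|\le\|\zeta_0+v\|\le2$. Since
$g_*$ is orthogonal to $y_N$ and $v$,
\[
\|y_N-z_N\|\ge R_N-2 .
\]
If $N\ge(12/\kappa_0)^2$, then $R_N\ge4$ by \eqref{RN}, so the error is at least
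$R_N/2$. Restoring the unit $\delta=\eps\dt\min_ia_{ii}$ gives the claim. For the
finitely many smaller $N$, the claim follows from Theorem \ref{thm:barrier} after
decreasing $c$.
\end{proof}

\subsection{The optimal perturbation error}

Consider families of $k$-correction strategies, one for each dimension, whose
number of queries is bounded independently of the dimension. The worst case
error of a family is the supremum of $\|y_N-z_N\|$ over all dimensions and all
admissible problems. Let $\mathcal E_k(N)$ be the infimum of the worst case
error over all such families. We write $A\asymp B$ for $cB\le A\le CB$. The
preceding results combine into our main theorem.

\begin{thm}\label{thm:main}
Let the method satisfy \eqref{coeff}, and let $\chi_k=1/(2^{k+2}-2)$. The
following hold for all $k\ge0$, $N\ge1$ and $\eps,\dt>0$, with constants that
depend only on the tableau.
\begin{enumerate}
\item[(i)] $c\,\eps\dt\,N^{1/2}\le\mathcal E_k(N)\le C\eps\dt\,N^{1/2+\chi_k}$.
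\item[(ii)] For SDIRK2 and SDIRK4,
$\mathcal E_k(N)\asymp\eps\dt\,N^{1/2+\chi_k}$. For SDIRK3,
$\mathcal E_k(N)\asymp\eps\dt\,N^{1/2+\chi_k/2}$.
\item[(iii)] Suppose that the order is at least two and that
$c_i-c_j\notin\mathbb Z$ for $i\ne j$. Then
$\mathcal E_{k(N)}(N)/(\eps\dt\sqrt N)$ stays bounded as $N\to\infty$ if and only
if $k(N)-\log_2\log_2N$ is bounded below.
\end{enumerate}
All the upper bounds are attained by the averaged corrections of Section
\ref{sec:corr}.
\end{thm}

\begin{proof}
The averaged corrections form a $k$-correction strategy with at most $(2k+1)sN$
queries, so Theorem \ref{thm:weights}(a) gives the upper bounds. Theorem
\ref{thm:barrier} gives the lower bound in (i). The abscissae of the three SDIRK
methods are $(\frac12)$, $(\gamma,1-\gamma)$ and $(\gamma,\frac12,1-\gamma)$. In
each case they are distinct modulo one, so Theorem \ref{thm:limited} gives the
lower bounds in (ii). In (iii) the ratio lies between $cN^{\chi_k/2}$ and
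$CN^{\chi_k}$. Since $2^{-k-2}\le\chi_k\le2^{-k-1}$, it is bounded exactly when
$2^{-k(N)}\log_2N$ is bounded.
\end{proof}

\begin{rmk}
The explicit corrections of \cite{Grant} use one solver call per stage. So do the
stabilized corrections of \cite{Driscoll}. With a fixed number of sweeps, and with
$\Phi$ fixed in advance or built from values of $f$ and $f'$, they are
$0$-correction strategies in our sense. For SDIRK2 and SDIRK4 their worst case
error over contractive problems is therefore at least $c\,\eps T$, for every
$\dt$. One averaged correction already gives $C\eps T^{2/3}\dt^{1/3}$. This does
not conflict with the results of \cite{Driscoll,Herrera}, because the class of
admissible problems has no common bound on $L$ or $K$.
\end{rmk}

\section{Conclusions}\label{sec:conclusions}

A low accuracy solver can be used to correct its own errors stably. For DIRK
methods satisfying \eqref{coeff} and for contractive problems, averaged
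corrections control the perturbation error with no restriction on the time-step
or the stiffness. About $\log_2\log_2N$ of them reduce the error to
\[
O(\eps\sqrt{T\dt}).
\]
In high dimension, no deterministic algorithm with solver steps of order $\dt$
can guarantee a better rate. If the Jacobian is Lipschitz with
$9\bar a^2K\eps\le1$, the same algorithm gains a full power of $\dt$ with each
correction, again uniformly in the stiffness.

These results concern the perturbation error. The discretization error of the
exactly solved method, including any order reduction, must be added to it. We
have taken $\eps$ as given, although in practice it can depend on the size and
stiffness of the system \cite{Driscoll}, and we have not measured running times.
The square root barrier holds for autonomous problems, whereas the sharper lower
bounds for a fixed number of corrections use time-dependent problems and
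stage-by-stage strategies. We have not determined whether those sharper bounds
persist for autonomous problems, or whether the lower bounds extend to randomized
algorithms.

\end{document}
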